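# Sharp Long-Time Error of Sinkhorn Gradient Flows via Soft Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Wasserstein gradient flow of the Sinkhorn divergence can stay from its target when it starts from a density. With regularization $\varepsilon$ in dimension $d$, the time-averaged squared Wasserstein error is known to be at most $\varepsilon d$. We show that this bound is asymptotically exact, constant included: for some smooth densities the error is at least $(1-o(1))\varepsilon d$ at all times. We also show that failure does not require an initialization adapted to the target. In dimension seven, for every $\varepsilon$, the flow started from a uniform ball or a truncated Gaussian misses an explicit target with 126 atoms. The main ingredients are a stability principle based on linear convexity and a random thinning of the target that almost preserves the Sinkhorn potentials.

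## 1 Introduction

Moving particles toward a target distribution is a basic operation in generative modeling. The Sinkhorn divergence [1] is an attractive loss for this purpose, since it is smooth, convex along mixtures, and zero only at the target [2]. Its Wasserstein gradient flow underlies several recent one-step generators [7, 8]. Convexity along mixtures gives global guarantees for methods that can insert mass anywhere, such as Frank-Wolfe with a global linear minimization oracle [3]. A gradient flow can only transport mass, so those guarantees do not apply to it.

Carlier, Chizat and Laborde [4, §4.2] asked whether the flow reaches its target. Hardion and Lacombe [5] proved convergence between Gaussians when the source is nonsingular, and gave counterexamples with singular sources. They suggested that an initial density may suffice in general. For compactly supported data with an initial density, Feng [6] bounded the time-averaged squared Wasserstein error by $\varepsilon d$. This leaves two questions: *i)* how large the long-time error can really be, and *ii)* whether an error persists under the isotropic initializations used in practice. Related obstructions are known for other losses. Stable spurious critical points exist for the sliced Wasserstein loss [9], and a pure transport method for the Gaussian mixture likelihood can fail from a Gaussian initialization [10].

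We answer the first question asymptotically in the dimension, and the second affirmatively. For the first, we construct a very shallow stable equilibrium in the plane and combine many copies of it. We then replace most of the target by a sparse random code. The code is far from almost every particle, yet after Gaussian smoothing it produces almost the same velocity field. For the second, we choose a target with so much symmetry that the directions of the particles essentially climb one fixed polynomial, which has a non-global local maximum.

**Contributions.** *i)* We show that a measure supported on nondegenerate local minima of its own first variation confines all nearby flows. *ii)* We construct such measures at squared distance $(1-o(1))\varepsilon d$ from their targets. *iii)* We deduce that the worst-case long-time error is $(1-o(1))\varepsilon d$, matching [6]. *iv)* We prove non-convergence from standard isotropic initializations in dimension seven.

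Section 2 collects known facts. Section 3 introduces traps, and Section 4 places them far from the target. Section 5 states the two results on the flow, and Section 6 concludes. The longer proofs are in the supplementary material.

## 2 Background

All measures have compact support. For probability measures $\mu,\nu$ on $\mathbb R^d$ and $\varepsilon>0$, let
$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\tfrac12|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu).$$
The minimizer is the only coupling whose density with respect to $\mu\otimes\nu$ has the form $\exp\big((u(x)+v(y)-\frac12|x-y|^2)/\varepsilon\big)$ with $u,v$ continuous. The potential $u=u_{\mu,\nu}$ is unique up to a constant. It extends to $\mathbb R^d$ by $u(x)=-\varepsilon\log\int e^{(v(y)-|x-y|^2/2)/\varepsilon}d\nu(y)$. When $\mu=\nu$, one can take $u=v$.

**Sinkhorn divergence.** Set
$$S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu),\qquad \varphi_{\mu,\nu}=u_{\mu,\nu}-u_{\mu,\mu}.$$

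**Proposition 1** ([2]; see also [3]). *For compact $\Omega$, $S_\varepsilon$ is weakly continuous on $\mathcal P(\Omega)^2$. Moreover,*
$$S_\varepsilon(\mu',\nu)\ge S_\varepsilon(\mu,\nu)+\int\varphi_{\mu,\nu}\,d(\mu'-\mu).\tag{1}$$

**Sinkhorn flow.** The flow from $\mu_0$ toward $\nu$ is $\mu_t=(X_t)_\#\mu_0$, where $X_0=\mathrm{id}$ and $\dot X_t=-\nabla\varphi_{\mu_t,\nu}(X_t)$.

**Theorem 2** ([7]; [6, Thms. 3.1 and 4.2, Lemmas 4.3 and 6.1]). *The flow exists for all times and is unique, and $S_\varepsilon(\mu_t,\nu)$ is nonincreasing. If $M$ denotes the second moment about the mean of $\nu$, then $M(\mu_t)\le\max\{M(\mu_0),M(\nu)+\varepsilon d\}$. If $\mu_0$ has a density, then*
$$\limsup_{T\to\infty}\frac1T\int_0^TW_2^2(\mu_t,\nu)\,dt\le\varepsilon d.\tag{2}$$

Dilation by $\sqrt\varepsilon$ maps a flow with regularization $1$ to a flow with regularization $\varepsilon$. We therefore take $\varepsilon=1$ in all constructions and proofs. Optimal plans between product measures factorize, so the flow between products is the product of the flows.

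## 3 Traps for the Sinkhorn flow

Write $k(x,y)=e^{-|x-y|^2/2}$ and $k\alpha(x)=\int k(x,y)\,d\alpha(y)$. It is convenient to prescribe the potentials first and recover the measures afterwards.

**Lemma 3.** *Let $\alpha,\beta$ be nonzero finite positive measures. Let $\mu$ be the probability measure proportional to $(k\alpha)\alpha$, and let $\nu$ be the second marginal of $\mu(dx)k(x,y)\beta(dy)/k\beta(x)$. Then*
$$\varphi_{\mu,\nu}=-\log(k\beta/k\alpha)+\mathrm{const}.$$

*Proof.* The stated coupling, and the self-coupling of $\mu$ proportional to $k(x,y)\alpha(dx)\alpha(dy)$, both have the form that characterizes optimal plans. Their first potentials are $-\log k\beta$ and $-\log k\alpha$, up to constants. ∎

We say that $(\alpha,\beta)$ *generates* $(\mu,\nu)$. Every pair of probability measures is generated in this way.

**Definition.** A pair $(\mu^*,\nu^*)$ is a *trap* if $\mu^*$ has finite support and $\varphi_{\mu^*,\nu^*}$ has zero gradient and positive definite Hessian at every atom of $\mu^*$.

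Thus a finitely supported $\alpha$ and a measure $\beta$ generate a trap exactly when every atom of $\alpha$ is a nondegenerate local maximum of $k\beta/k\alpha$.

**Proposition 4.** *Let $(\mu^*,\nu^*)$ be a trap supported in the interior of a closed ball $\Omega$. For every small $r>0$ it has a weak neighborhood $U\subset\mathcal P(\Omega)^2$ with the following property. If $(\mu_0,\nu)\in U$, every trajectory starting within $r/2$ of an atom of $\mu^*$ stays within $r$ of that atom forever.*

The proof, in Appendix A, uses (1) to control the interaction between the particles. The next result provides traps in the plane.

**Proposition 5.** *Let $Z\subset\mathbb R^2$ be finite and let $w>0$. There are $c,C>0$ such that the following holds for all small $s>0$. There is a set $A$ consisting of 16 points within $3s$ of each point of $Z$, with mutual distances at least $cs$. There is also a positive measure $\beta_0$ of mass at most $C$, supported within distance $1$ of $Z$. With $\alpha_0=\frac w{16}\sum_{a\in A}\delta_a$, the function $R=k\beta_0/k\alpha_0-1$ satisfies*
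$$|R(a)|\le Cs^{33},\qquad\nabla R(a)=0,\qquad\nabla^2R(a)\preceq-cs^{31}I\qquad(a\in A).\tag{3}$$

The proof is in Appendix B. Two features of (3) matter below: the curvature is only polynomially small, and the values are smaller than the curvature by a factor $s^2$.

## 4 Construction: traps far from the target

The planar traps are extremely close to their targets. In high dimension we can separate the two measures while keeping the trap.

**Theorem 6.** *Fix $D\in(1/2,1)$. For all large even $d$ there are a trap $(\mu^*,\nu^*)$ in $\mathbb R^d$ and a finite set $Y$ such that*
$$\operatorname{dist}(\operatorname{supp}\mu^*,Y)\ge\sqrt{Dd}-1,$$
*and $\nu^*(Y)\to1$ as $d\to\infty$.*

We outline the two steps here and give the proof in Appendix C.

**Thinning.** Consider a Poisson process whose nearest point to a typical location is at distance about $\sqrt{Dd}$. Its intensity is roughly $(2\pi eD)^{-d/2}$. The nearest point then contributes a fraction of about $(De^{1-D})^{d/2}$ of the Gaussian-smoothed intensity. This is exponentially small for every $D<1$, so smoothing hides the sparsity of the process. This is an instance of Wyner's soft covering phenomenon [11], and we use doubly exponential concentration as in [12].

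**Restoring equilibrium.** Thinning leaves exponentially small forces on the atoms. Moving the atoms to the new local minima changes the self-interaction, which could overwhelm the shallow trap. We cancel this feedback to first order. Each atom receives a light companion in the target, and the companion moves proportionally farther.

## 5 Long-time analysis

We first determine the worst-case error.

**Theorem 7 (Sharp long-time error).** *There is a sequence $\delta_d\to0$ with the following property. For every $d$ and $\varepsilon>0$, there are $\mu_0,\nu$ on $\mathbb R^d$ with smooth compactly supported densities such that*
$$W_2^2(\mu_t,\nu)\ge(1-\delta_d)\,\varepsilon d\qquad\text{for all }t\ge0.$$
*Consequently, the supremum of the left side of (2), over all targets and initial densities, is $(1-o(1))\varepsilon d$.*

*Proof.* Fix $D$ and take the trap of Theorem 6. Apply Proposition 4 with $r\le1/2$. Obtain $(\mu_0,\nu)\in U$ by mollifying both measures at a sufficiently small scale, less than $r/2$.

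All of $\mu_t$ stays within $r$ of $\operatorname{supp}\mu^*$, and mass at least $\nu^*(Y)$ of the target lies within $r$ of $Y$. Hence
$$W_2^2(\mu_t,\nu)\ge\nu^*(Y)(\sqrt{Dd}-2)^2=(D-o(1))d.$$
For odd $d$, take the product of both measures with one smooth density on $\mathbb R$. Letting $D\to1$ slowly proves the lower bound, and (2) gives the upper bound. ∎

For even $d$, the same argument applies on a weak neighborhood of the trap. This neighborhood contains initial densities that are positive throughout a ball containing the target. It also contains empirical measures with any sufficiently large number of particles.

**Isotropic initialization.** The initial measure in Theorem 7 is chosen together with the target. In the next result it is fixed first.

**Theorem 8 (Failure from isotropic initializations).** *Let $\mu_0$ be a rotation-invariant probability measure on $\mathbb R^7$. Suppose its density is bounded, compactly supported, and bounded away from zero near the origin. Let $\nu_s$ be uniform on the 126 roots of $E_7$, scaled to length $s$. For every $\varepsilon>0$ there are $c,s_0>0$ such that, for $0<s\le s_0$, the flow toward $\nu_s$ satisfies*
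$$\mu_t\{x:\operatorname{dist}(x,\operatorname{supp}\nu_s)\ge cs\}\ge c\qquad\text{for all sufficiently large }t.$$
*The same holds if $\nu_s$ is convolved with a radial density of sufficiently small support.*

A fixed fraction of the mass therefore stays at a distance comparable to the size of the target. Taking products gives a squared error proportional to the dimension from the initialization $\mu_0^{\otimes n}$. The proof, in Appendix D, expands the potentials in group-invariant moments. Such expansions were used to study likelihood landscapes in [14]. Here they must be controlled along the entire trajectory.

## 6 Conclusion

The bound $\varepsilon d$ on the time-averaged error of the Sinkhorn flow cannot be improved by any fixed factor, even for smooth densities. Isotropic initialization does not ensure convergence either. Our results do not determine the optimal constant in a fixed dimension. They also leave open whether the constant $1$ can be attained from an isotropic initialization, and whether Theorem 8 survives perturbations that break its symmetry.

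# Supplementary Material

**Appendix A** proves that traps confine the flow (Proposition 4). **Appendix B** constructs planar traps (Proposition 5). **Appendix C** contains the thinning argument and proves Theorem 6. **Appendix D** proves Theorem 8 and is independent of the other three.

## A Stability of traps

A small amount of mass might travel arbitrarily far. We therefore need continuity of the velocity without a common bound on the supports.

**Lemma A.1.** *Suppose $\mu_m\to\mu^*$ weakly in $\mathbb R^d$ and $\nu_m\to\nu^*$ weakly in $\mathcal P(\Omega)$, where $\mu^*$ is supported in the interior of $\Omega$. Then $\nabla\varphi_{\mu_m,\nu_m}\to\nabla\varphi_{\mu^*,\nu^*}$ locally uniformly.*

*Proof.* Choose generating pairs with $(k\alpha_m)\alpha_m=\mu_m$ and $\beta_m\in\mathcal P(\Omega)$. In the reproducing kernel Hilbert space of $k$, every Borel set $E$ satisfies
$$\|k(\alpha_m|_E)\|^2=\iint_{E\times E}k\,d\alpha_m d\alpha_m\le\mu_m(E).$$
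Taking $E=\Omega^c$ shows that $k(\alpha_m|_{\Omega^c})\to0$ in $C^1$. Taking $E=\Omega$ shows that $\alpha_m(\Omega)$ is bounded.

Every subsequence thus has a further subsequence along which $\alpha_m|_\Omega\to\alpha$ and $\beta_m\to\beta$ weakly. Then $k\alpha_m\to k\alpha$ and $k\beta_m\to k\beta$ locally in $C^1$, and $(k\alpha)\alpha=\mu^*$.

For $g\in C(\Omega)$, the functions $k(g\beta_m)/k\beta_m$ are uniformly bounded and converge locally uniformly. Integrating against $\mu_m$ gives $\int g\,d\nu^*=\int k(g\beta)/k\beta\,d\mu^*$. So $(\alpha,\beta)$ generates $(\mu^*,\nu^*)$, and Lemma 3 concludes the proof. ∎

**Proof of Proposition 4.** Write $\varphi^*=\varphi_{\mu^*,\nu^*}$. Take $r$ so small that the closed balls $B_x=B(x,r)$ around the atoms are disjoint and $\varphi^*$ is strongly convex on each.

Suppose the claim fails for a sequence $(\mu_0^m,\nu_m)\to(\mu^*,\nu^*)$. Stop each flow at the first time a trajectory from one of the closed balls $B(x,r/2)$ reaches $\partial B_x$. Call the resulting measure $\mu_m$.

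Since $\mu_m(B_x)\ge\mu_0^m(B(x,r/2))$ for every atom, we have $\mu_m(B_x)\to\mu^*(\{x\})$, and the mass outside the balls tends to zero.

Normalize all first variations to vanish at the origin. The gradient of $\varphi_{\mu^*,\nu_m}$ is a difference of two averages of points of $\Omega$, so these functions are uniformly Lipschitz. They converge locally uniformly to $\varphi^*$ by Lemma A.1. The second moments of $\mu_m$ are bounded by Theorem 2, so the region outside the balls contributes $o(1)$ to $\int\varphi_{\mu^*,\nu_m}d\mu_m$. Now (1) and the decrease of the energy give
$$\sum_x\int_{B_x}(\varphi^*-\varphi^*(x))\,d\mu_m\le S_1(\mu_0^m,\nu_m)-S_1(\mu^*,\nu_m)+o(1)=o(1).$$
Strong convexity implies $\mu_m\to\mu^*$ weakly. By Lemma A.1, for large $m$ the velocity at the stopping time points strictly inward on every $\partial B_x$. This contradicts the definition of that time. ∎

## B Planar traps

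We need a polynomial whose local minima determine every polynomial of the same degree through values and gradients. We obtain it by perturbing a grid of double zeros, a configuration familiar from Hilbert's construction of positive polynomials [13]. Let $\mathcal Q$ be the space of polynomials on $\mathbb R^2$ of degree at most $8$.

**Lemma B.1.** *Some $P\in\mathcal Q$ has nondegenerate local minima $x^1,\dots,x^{16}$, of norm less than $3$, such that $Q\mapsto(Q(x^i),\nabla Q(x^i))_{i\le16}$ is injective on $\mathcal Q$.*

*Proof.* Let $q(t)=(t^2-1)(t^2-4)$, $q_j=q(x_j)$ and $\Gamma=\{\pm1,\pm2\}^2$. Set
$$P_\lambda=q_1^2+q_2^2+\lambda U,\qquad U=x_1x_2^2+x_1^2x_2.$$
At $x\in\Gamma$, put $J=\operatorname{diag}(q'(x_1),q'(x_2))$, so that $\nabla^2P_0=2J^2\succ0$. Each grid point continues to a nondegenerate minimum of $P_\lambda$, with derivative $-\frac12J^{-2}\nabla U$ at $\lambda=0$. Let $T_\lambda$ evaluate values and gradients at these minima.

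The monomials $x_1^ix_2^j$ with $i,j\le3$ form a basis of the functions on $\Gamma$. By division, any $Q\in\mathcal Q$ vanishing on $\Gamma$ equals $q_1r_1+q_2r_2$ with $\deg r_j\le4$. Its gradient on $\Gamma$ is $Jr$, where $r=(r_1,r_2)$. Dividing once more shows that $\ker T_0$ consists of the polynomials $Q_M=\sum M_{ij}q_iq_j$, with $M$ a constant symmetric matrix.

Suppose $T_\lambda Q_\lambda=0$ and $\|Q_\lambda\|=1$ along a sequence of nonzero $\lambda\to0$. The component $N_\lambda$ of $Q_\lambda$ orthogonal to $\ker T_0$ is $O(\lambda)$. Along a subsequence, $Q_\lambda\to Q_M\ne0$ and $N_\lambda/\lambda\to N$, with $T_0N+T_0'Q_M=0$. Since $\nabla^2Q_M=2JMJ$ on $\Gamma$, this reads
$$N=0,\qquad\nabla N=JMf\quad\text{on }\Gamma,\qquad\text{where }f=J^{-1}\nabla U.$$
Hence both components of $Mf$ agree on $\Gamma$ with polynomials of degree at most $4$.

At the roots of $q$ we have $1/q'(t)=(5t^3-17t)/72$ and $t/q'(t)=(2t^2-5)/18$. Modulo polynomials of degree at most $4$, therefore,
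$$f_1=\tfrac5{72}x_1^3x_2^2,\qquad f_2=\tfrac5{72}x_1^2x_2^3\qquad\text{on }\Gamma.$$
These are linearly independent modulo such polynomials. So $M=0$, a contradiction. Any sufficiently small $\lambda\ne0$ proves the lemma. ∎

**Proof of Proposition 5.** Choose disjoint closed balls $B_i\subset B(0,3)$ centered at the $x^i$. Take them so small that $P$ is strongly convex on each, and that evaluation remains injective for every choice of one point per ball.

For each $z\in Z$, choose arbitrary points $x_z^i\in B_i$ and let $A=\{z+sx_z^i\}$. All estimates below are uniform in this choice, and all objects depend continuously on it.

The pseudoinverse of the evaluation map gives, for each multi-index $|\iota|\le8$, a functional $\ell_{z,\iota}$ such that $\ell_{z,\iota}(Q)=\partial^\iota Q(0)$ on $\mathcal Q$. It is a combination of values and gradients at the $x_z^i$, with bounded coefficients. Put $\omega=w\sum_{z}\delta_z$. By Taylor's formula,
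$$g_{z,\iota}(x):=\frac{s^{-|\iota|}\,\ell_{z,\iota}[k(x,z+s\,\cdot)]}{k\alpha_0(x)}\longrightarrow\frac{\partial_y^\iota k(x,z)}{k\omega(x)}\qquad(s\to0),$$
locally in $C^9$.

The Fourier transform of the Gaussian is positive, so the matrix $[\partial_x^{\iota}\partial_y^{\iota'}k(z,z')]$ is positive definite. The limit functions therefore interpolate arbitrary Taylor polynomials of order $8$ on $Z$. For small $s$ the $g_{z,\iota}$ do so too, with a uniformly bounded inverse.

Let $g$ be their combination whose Taylor polynomial at each $z$ is $s^8P((\cdot-z)/s)$. These polynomials have bounded coefficients, so $g$ is locally bounded in $C^9$. Consequently
$$s^{-8}g(z+s\,\cdot)=P+O(s)\quad\text{in }C^2(B(0,3)).$$
By construction,
$$g\,k\alpha_0=\sum_{a\in A}\big(m_ak(\cdot,a)+b_a\cdot\nabla_yk(\cdot,a)\big),\qquad|m_a|+|b_a|\le Cs^{-8}.$$
With $w'=w/16$ and $t=s^{25}$, define the positive measure
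$$\beta_0=\sum_{a\in A}(w'-tm_a)\,\delta_{a-tb_a/w'}.$$
Then $R=-tg+O(t^2s^{-16})$ locally in $C^2$, and hence
$$-s^{-33}R(z+s\,\cdot)=P+O(s)\quad\text{in }C^2(B(0,3)).$$
For small $s$, the left side is strongly convex on each $B_i$ and has an interior minimizer there. Sending $(x_z^i)$ to these minimizers is a continuous self-map of a product of balls. At a fixed point, which exists by Brouwer's theorem, (3) holds. ∎

## C Traps far from the target

Write $d=2n$. Since $De^{1-D}<1$, we can fix a small $\delta>0$ such that $(1-\delta)^2>D$ and $\lambda_1\lambda_2<1$, where
$$\kappa=\Big(\frac{1+\delta}{2\pi}\Big)^{1-\delta},\qquad\lambda_1=\kappa e^{-(1-\delta)D},\qquad\lambda_2=(1+\delta)2\pi eD.$$
In this appendix, constants depend on $D$ but not on $n$.

### C.1 The planar factor

For a planar measure $\alpha_0$, write $K_0=k\alpha_0$ and $p_a(db)=k(a,b)\alpha_0(db)/K_0(a)$.

**Lemma C.1.** *One can choose $Z$ and $w\le1$ so that, for all small $s$, the set $A$ of Proposition 5 has a subset $A^\circ$ with the following properties. For all $a\in A$ and $b\in A^\circ$:*

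1. *$K_0(a)\ge1$ and $k(a,b)/K_0(a)\le\frac{1+\delta}{2\pi}e^{-(1-\delta)|a-b|^2/2}$;*
2. *$\int e^{-|a-y|^2/(2D)}d\alpha_0(y)\le(1+\delta)2\pi D$;*
3. *$\int|y-b|^2p_a(dy)\ge2(1-\delta)$;*
4. *the probability measure proportional to $K_0\alpha_0$ gives mass at most $\delta/2$ to $A\setminus A^\circ$.*

*Proof.* First replace $\alpha_0$ by Lebesgue measure on $[0,L]^2$ and $A^\circ$ by $[2\ell,L-2\ell]^2$. Take $\ell$ large, and then $L/\ell$ large. Then $3/2\le K_0\le2\pi$, and properties 2 and 4 hold strictly.

Suppose $a$ is at distance at least $\ell$ from the boundary. Then $K_0(a)$ is close to $2\pi$ and the total variance of $p_a$ is close to $2$, which gives properties 1 and 3. Otherwise $|a-b|\ge\ell$. Property 1 then follows from $e^{-\delta\ell^2/2}\le1/(2\pi)$, and property 3 from $\int|y-a|^2p_a(dy)\le4\pi$.

All these inequalities are strict on compact sets. They persist when Lebesgue measure is replaced by a sufficiently fine uniform grid $w\sum_{z\in Z}\delta_z$. They persist again when each grid point is replaced by a sufficiently small cluster. ∎

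Fix this $Z$ and $w$, and take $s=n^{-2}$. On $A^n$, define
$$\alpha=\alpha_0^{\otimes n},\qquad K=k\alpha,\qquad p_x(y)=\frac{k(x,y)\alpha(y)}{K(x)}.$$
The product probability measure $\bar\mu\propto K\alpha$ is stationary for the Markov kernel $p$. Let $T$ be the set of $y\in A^n$ with at most $\delta n$ components outside $A^\circ$. Property 4 and Hoeffding's inequality give $\bar\mu(T^c)\to0$.

We will use one derivative estimate repeatedly. Suppose all planar components of $z$ and $y$ lie in a fixed bounded set. The logarithm of $\chi(z,y)=k(z,y)/K(z)$ is a sum over components. Its gradient has norm $O(\sqrt n)$, and its higher derivatives have operator norm $O(1)$. Hence
$$\|\nabla^j\chi\|\le Cn^{j/2}\chi\qquad(j\le5).\tag{4}$$
In particular, for large $n$, $\chi$ changes by a factor of at most $2$ when its arguments move by at most $1/n$.

### C.2 Thinning

Put $\Lambda=(\lambda_1/\lambda_2)^{n/2}\le1$ and $N(x)=\{y\in A^n:|x-y|^2\le2Dn\}$. For $Y\subset T$, define
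$$\gamma=\alpha|_{T^c}+\Lambda^{-1}\sum_{y\in Y}\delta_y,\qquad X=\{x\in A^n:N(x)\cap Y=\varnothing\}.$$

**Lemma C.2.** *There is $c>0$ such that, with $\rho=e^{-cn}$ and $n$ large, some $Y\subset T$ satisfies*
$$p_x(X^c)\le\rho^2\quad(x\in A^n),\qquad\|\nabla^j(k\gamma/K-1)(x)\|\le\rho^2\quad(x\in X,\ j\le2).$$

*Proof.* Include each $y\in T$ independently with probability $\Lambda\alpha(y)$, and let $\xi_y$ be its indicator. Put $\tau=(\lambda_1\lambda_2)^{n/2}$, which is exponentially small. Properties 1 and 2 give, for all $x\in A^n$,
$$\chi(x,y)\le\kappa^ne^{-(1-\delta)|x-y|^2/2}\quad(y\in T),\qquad\sum_y\alpha(y)\,e^{\,n-|x-y|^2/(2D)}\le\lambda_2^n.$$
For $y\in N(x)$, the exponential in the sum is at least $1$. It is also at least $e^{(1-\delta)(Dn-|x-y|^2/2)}$. It follows that
$$\Lambda\alpha(N(x))\le\tau,\qquad p_x(T\cap N(x))\le\tau^2,\qquad\Lambda^{-1}\chi(x,y)\le\tau\quad(y\in T\setminus N(x)).\tag{5}$$

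For the first claim, use $p_x(X^c)\le\sum_{y\in T}\xi_y\,p_x(N(y))$. The mean of this sum is at most $\tau$, by the first bound in (5). For $y\in T$ and $x'\sim p_x$, property 3 gives $\mathbb E|x'-y|^2\ge2(1-\delta)^2n$. Since $(1-\delta)^2>D$, Hoeffding's inequality gives $p_x(N(y))\le e^{-c'n}$, uniformly in $x$ and $y$. By Bernstein's inequality, the sum is exponentially small except with doubly exponentially small probability.

For the second claim, fix a partial derivative $\partial$ in $x$ of order at most $2$, and consider
$$\Sigma_x=\sum_{y\in T\setminus N(x)}(\Lambda^{-1}\xi_y-\alpha(y))\,\partial\chi(x,y).$$
The terms are independent and centered. By (4) and (5), they are bounded by $Cn\tau$, and their variances sum to at most $Cn^2\tau$. Thus $|\Sigma_x|\le\tau^{1/3}$ except with doubly exponentially small probability.

If $x\in X$, then $\partial(k\gamma/K-1)(x)$ differs from $\Sigma_x$ by at most $Cn\,p_x(T\cap N(x))\le Cn\tau^2$. A union bound over the $|A|^n$ points and the $O(n^2)$ derivatives proves both claims for a small enough $c$. ∎

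The first bound also shows that $X$ is nonempty.

### C.3 Proof of Theorem 6

Define
$$\bar\beta=\frac1n\sum_{i=1}^n\alpha_0^{\otimes(i-1)}\otimes\beta_0\otimes\alpha_0^{\otimes(n-i)},\qquad\Psi(x)=\frac1n\sum_{i=1}^nR(x_i),$$
so that $k\bar\beta/K=1+\Psi$. By (3), every $x\in A^n$ satisfies
$$|\Psi(x)|\le Cn^{-66},\qquad\nabla\Psi(x)=0,\qquad\nabla^2\Psi(x)\preceq-cn^{-63}I.\tag{6}$$
The derivatives of $\Psi$ up to order three are bounded by $C$ near $A^n$.

For displacements $h=(h_x)_{x\in X}$, set
$$\alpha[h]=\sum_{x\in X}\alpha(x)\,\delta_{x+h_x},\qquad\beta[h]=\gamma+\frac1n\bar\beta+\frac1n\alpha[(n+2)h].$$
The last term consists of the companions. We look for $h$ with $\|h\|:=\max_x|h_x|\le\rho$ such that $(\alpha[h],\beta[h])$ generates a trap.

**Cancellation of the feedback.** Taylor expansion in $h$ gives
$$e_h:=k\alpha[h]/K-1=e_0+L_h+Q_h,$$
where $e_0=-k(\alpha|_{X^c})/K$, $L_h$ is linear in $h$, and $Q_h$ is the remainder. On the balls $B(x,\rho)$ with $x\in X$, for $j\le2$ and $\|h\|\le1/n$, Lemma C.2 and (4) give
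$$\|\nabla^je_0\|\le Cn^{j/2}\rho^2,\quad\|\nabla^jL_h\|\le Cn^{(j+1)/2}\|h\|,\quad\|\nabla^jQ_h\|\le Cn^{(j+2)/2}\|h\|^2.\tag{7}$$
The companions contribute the linear term $(1+2/n)L_h$ to $k\beta[h]/K$. Therefore
$$f_h:=\frac{k\beta[h]}{k\alpha[h]}=1+\frac2n+\frac{\Psi/n+\mathcal E_h}{1+e_h},$$
where
$$\mathcal E_h=\Big(\frac{k\gamma}K-1\Big)-\Big(1+\frac1n\Big)e_0+\frac1nQ_{(n+2)h}-\Big(1+\frac2n\Big)Q_h.$$
Let $\|h\|\le\rho$ and $x\in X$. The derivatives of $\mathcal E_h$ of order at most two are bounded by $n^C\rho^2$ at $x$. They are bounded by $n^C\rho$ on $B(x,\rho)$, because (4) bounds the third derivative of $k\gamma/K$ there by $Cn^{3/2}$.

**The fixed point.** Since $\rho$ is exponentially small, (6) and (7) give, for large $n$,
$$\nabla^2f_h\preceq-cn^{-64}I\ \text{ on }B(x,\rho),\qquad|\nabla f_h(x)|\le Cn^{-67}\cdot n\rho+n^C\rho^2\le C'n^{-66}\rho.$$
So $f_h$ has a unique maximizer $x+h'_x$ on this ball, and $|h'_x|\le Cn^{-2}\rho<\rho$. The map $h\mapsto h'$ is continuous, and Brouwer's theorem gives a fixed point. There, every atom of $\alpha[h]$ is a nondegenerate local maximum of $f_h$. The generated pair $(\mu^*,\nu^*)$ is a trap.

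**Separation.** By the definition of $X$, every atom of $\mu^*$ is at distance at least $\sqrt{2Dn}-\rho$ from $Y$.

Stationarity and Lemma C.2 give $\bar\mu(X^c)\le\rho^2$. Hence $\mu^*(\{x+h_x\})=(1+o(1))\bar\mu(x)$ uniformly on $X$. At these atoms, $k\beta[h]/K=1+o(1)$. The two terms of $\beta[h]$ with coefficient $1/n$ contribute $O(1/n)$ to this ratio, and $\alpha|_{T^c}$ contributes at most $2p_x(T^c)$. The formula for $\nu^*$ in Lemma 3 now yields
$$\nu^*(Y^c)\le\frac Cn+C\sum_x\bar\mu(x)p_x(T^c)=\frac Cn+C\bar\mu(T^c)\longrightarrow0.\qquad∎$$

## D Failure from isotropic initializations

### D.1 The invariant sextic

Identify $\mathbb R^7$ with $\{x\in\mathbb R^8:\sum_ix_i=0\}$. The roots of $E_7$ are the vectors $e_i-e_j$, $i\neq j$, and the vectors in this hyperplane with all entries $\pm\frac12$. We use the following standard facts about the Weyl group $G$ (see [15]).

- It acts transitively on the roots, and contains $-I$ and the coordinate permutations.
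- It permutes the 56 linear forms $\pm(x_i+x_j)$, $i<j$.
- Its polynomial invariants have generators of degrees $2,6,8,10,12,14,18$.
- The stabilizer of a root is the Weyl group of $D_6$.

Define
$$F(x)=\sum_{i<j}(x_i+x_j)^6,\qquad H(x)=\frac{45|x|^6-22F(x)}{12}.$$
Let $\theta_1$ be a root scaled to unit length, and let $\theta_2=(7,-1,\dots,-1)/\sqrt{56}$.

**Lemma D.1.** *The invariant harmonic polynomials of degree less than $8$ are spanned by $1$ and $H$. On the unit sphere, $H\le1$. The points $\theta_1$ and $\theta_2$ are nondegenerate local maxima on the sphere, with values $1$ and $16/49$.*

*Proof.* Each form $x_i+x_j$ has squared norm $3/2$. So the spherical mean of $F$ is $28(3/2)^3\cdot15/(7\cdot9\cdot11)=45/22$, and $H$ has mean zero. Then $\Delta H$ is an invariant quartic, hence radial, with mean zero. Thus $H$ is harmonic. The list of degrees gives the first claim.

For $|x|=1$, the numbers $t_{ij}=x_i+x_j$ satisfy $\sum t_{ij}^2=6$ and $\sum t_{ij}^4=3$. Hence
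$$F-\tfrac32=\sum_{i<j}t_{ij}^2\big(t_{ij}^2-\tfrac12\big)^2\ge0,$$
with equality at $\theta_1$. Direct evaluation gives $F(\theta_2)=183/98$. This proves the statements about values.

The stabilizers of $\theta_1$ and $\theta_2$ act irreducibly on the tangent spaces, through the Weyl group of $D_6$ and the symmetric group on seven letters. At both points the spherical gradient therefore vanishes and the spherical Hessian is scalar. Its trace is $-66H<0$. ∎

### D.2 The velocity field

We allow $\nu$ to be any $G$-invariant probability measure supported within $s^5$ of $\operatorname{supp}\nu_s$. Constants may depend on $\mu_0$ but not on $s$. By uniqueness, $\mu_t$ is $G$-invariant.

Write $L_\rho(x)=\int e^{\langle x,y\rangle}d\rho(y)$. Weight a generating pair of $(\mu_t,\nu)$ by $e^{-|y|^2/2}$ and normalize it. By Lemma 3, the velocity is
$$v=\nabla\log L_{\hat\nu}-\nabla\log L_{\hat\mu}.$$
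Here $\hat\mu,\hat\nu$ are $G$-invariant probability measures, $\hat\nu$ is supported on $\operatorname{supp}\nu$, and $d\hat\mu/d\mu_t\propto1/L_{\hat\mu}$. If $\mu_t$ is supported in $B(0,R)$, then $1\le L_{\hat\mu}\le\cosh(R^2)$ there. Hence
$$1/\cosh(R^2)\le d\hat\mu/d\mu_t\le\cosh(R^2).\tag{8}$$

Let $\rho$ be $G$-invariant and supported in $B(0,R)$, with moments $m_j=\int|y|^jd\rho$. Expand $\langle x,y\rangle^j$ in spherical harmonics. By Lemma D.1, only $1$ and $H$ survive integration when $j<8$. Thus
$$\log L_\rho(x)=\frac{m_2}{14}|x|^2+\Big(\frac{m_4}{504}-\frac{m_2^2}{392}\Big)|x|^4+b(m_2,m_4,m_6)|x|^6+c_1\Big(\int H\,d\rho\Big)H(x)+\mathcal R(x).\tag{9}$$
Here $b$ is a polynomial, and $c_1>0$ because the degree-six Gegenbauer coefficient of $t^6$ is positive. For small $R|x|$, we have $\|\nabla^j\mathcal R\|\le CR^8|x|^{8-j}$ for $j\le2$.

### D.3 Contraction to the scale of the target

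Put $\eta=s^2$.

**Lemma D.2.** *At some finite time, the law of $X_t/s$ has second moment $1+O(\eta^2)$, support in $B(0,C)$, density at most $C$, and density at least $c$ on $B(0,c)$. Its second moment remains $1+O(\eta^2)$ for as long as its support stays in any fixed ball.*

*Proof.* Choose $R_0$ with $\operatorname{supp}\mu_0\subset B(0,R_0)$. Let $R_t=\max_{|x|\le R_0}|X_t(x)|$ and $m=\int|x|^2d\mu_t$. The covariance of $\mu_t$ is $mI/7$.

The Hessian of $\log L_{\hat\mu}$ is the covariance of an exponential tilt of $\hat\mu$. Suppose $R_t\le R_0$ and $|x|\le R_t$. By (8), the density of this tilt with respect to $\mu_t$ lies between positive constants and equals $1+O(R_t^2)$. Similarly, $\nabla^2\log L_{\hat\nu}$ is at most $4s^2I$ and is within $O(s^3R_t)$ of a scalar matrix independent of $x$.

For a large constant $M$, it follows that while $m\ge Ms^2$,
$$\nabla v\preceq-cmI,\qquad\nabla v=-\lambda(t)I+O(mR_t^2)\qquad\text{on }B(0,R_t),$$
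for a scalar $\lambda(t)$. Since $v(0)=0$, we get $R_t\le R_0\exp(-c\int_0^tm)$. So $m$ reaches $Ms^2$ at a finite time $t_1$, and $\int_0^{t_1}mR_t^2\,dt\le C$.

By Grönwall's inequality, $e^{\int\lambda}X_{t_1}$ is bi-Lipschitz on $B(0,R_0)$ with constants independent of $s$. It fixes the origin, and $m=Ms^2$ at $t_1$, so the same is true of $X_{t_1}/s$.

Now divide positions by $s$, and let $m$ denote the rescaled second moment. While the support is bounded, (8) and (9) give
$$\nabla v=-\tfrac\eta7(m-1)I+O(\eta^3),\qquad\dot m=-\tfrac{2\eta}7m(m-1)+O(\eta^3).$$
Over an additional time $\eta^{-2}$, distances divided by $\sqrt m$ change by a factor $1+O(\eta)$. In particular, the support remains bounded. By the end of this time $m=1+O(\eta^2)$, and the same differential equation preserves this estimate. The density bounds follow from the bi-Lipschitz bounds and the assumptions on $\mu_0$. ∎

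### D.4 Proof of Theorem 8

Keep the rescaled positions. Restart the clock at the time given by Lemma D.2, and use the time variable $\tau=\eta^5t$. For a particle at $x\ne0$, write
$$\theta=x/|x|,\qquad z=|x|^2/m,\qquad w=1/z.$$
Expectations are over the particles, so $\mathbb Ez=1$. Let $V=\operatorname{Var}z$ and $\Lambda=\eta^{-2}/63$. Fix a constant $Z\ge4$ that is at least twice the initial maximum of $z$.

While $z\le Z$ on the support, (8) and (9) give
$$x'=(B_0-B_1|x|^2-B_2|x|^4)\,x+\zeta\,\nabla H(x)+O(\eta^2|x|^7).$$
The coefficients depend only on time and satisfy
$$2B_1=\Lambda V+O(1),\qquad B_2=O(1),\qquad\zeta=c_1(1-\mathbb EH(x))+O(\eta^2).$$
Separating direction and radius, we obtain
$$\theta'=|x|^4\big(\zeta\,\nabla_{\mathbb S}H(\theta)+O(\eta^2)\big),\tag{10}$$
$$w'=a-\gamma w-g,\qquad g=z\,(12\zeta H(\theta)-2B_2)+O(\eta^2).\tag{11}$$
Here $a=2B_1m=\Lambda V+O(1)$, $\gamma=2B_0-m'/m$, and $g=O(1)$. The identity $\mathbb Ez'=0$ gives $\gamma=a(1+V)+O(1)$. Thus
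$$(\log z)'=a(1+V-z)+O(1).\tag{12}$$

**The radial spread.** Let $q$ solve $q'=1-\gamma q$ with $q(0)=1$. Explicitly,
$$q=E+J,\qquad E=e^{-\int_0^\tau\gamma},\qquad J=\int_0^\tau e^{-\int_\sigma^\tau\gamma}\,d\sigma.$$
By (11), any two particles satisfy $|w_1-w_2|\le(|w_1(0)-w_2(0)|+C)q$. The initial density is bounded and $|x|^{-4}$ is locally integrable in $\mathbb R^7$, so $\mathbb Ew(0)^2\le C$. Since $|z_1-z_2|\le Z^2|w_1-w_2|$,
$$V\le Cq^2.\tag{13}$$

**Two groups of particles.** Choose small closed spherical caps $U_1,U_2$ centered at $\theta_1,\theta_2$. By Lemma D.1, we can arrange that $H\ge3/4$ on $U_1$, that $H\le1/3$ on $U_2$, and that $\nabla_{\mathbb S}H$ points strictly inward on both boundaries.

Let $I_j$ consist of the particles whose initial direction lies in the closed cap of half the radius of $U_j$, and whose initial $w$ lies in $[L,L+1]$ for $j=1$ and in $[L+2,L+3]$ for $j=2$. For a large constant $L$, Lemma D.2 shows that both groups have mass at least a constant $p>0$.

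For a pair in $I_1\times I_2$, write $\Delta=w_2-w_1$. We claim that, for a small constant $c_0<1/2$ and all small $s$, the following hold at all times:

- **(a)** $z<Z$ on the support;
- **(b)** particles of $I_j$ have direction in the interior of $U_j$, and have $w<L+4$;
- **(c)** $\Delta>c_0q$ for all pairs in $I_1\times I_2$.

They hold initially. Suppose there is a first time at which one fails, and work on the closed interval up to that time.

**Consequences of (a)–(c).** Conditions (b) and (c) give $V\ge cq^2$. Together with (13), this shows that $a$ and $\gamma$ lie between $c\Lambda q^2-C$ and $C\Lambda q^2+C$. Hence $q'>0$ whenever $q\le c'\Lambda^{-1/3}$. For large $\Lambda$, therefore,
$$q\ge c'\Lambda^{-1/3},\qquad a\asymp\gamma\asymp\Lambda q^2\ge c\Lambda^{1/3}.\tag{14}$$

Fix a small constant $\delta>0$. While $q\ge\delta$, we have $q'\le-c\Lambda\delta^3$. So $q\le\delta$ from a time $\tau_1=O(1/\Lambda)$ onward. Choosing $\delta$ small in (13), for $\tau\ge\tau_1$ we have $V\le1/2$ and
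$$\mathbb EH(x)\le\mathbb EH(\theta)+C\delta+O(\eta^2)\le1-\tfrac23p+C\delta+O(\eta^2).$$
Consequently
$$\zeta\ge c_1p/2\qquad(\tau\ge\tau_1).\tag{15}$$
The choice of $\delta$ does not depend on $c_0$.

**Condition (a) cannot fail.** We have $a>0$ and $1+V=\mathbb Ez^2\le\max z$. By (12), $\max z$ grows by a factor of at most $e^{C\tau_1}=1+o(1)$ before $\tau_1$. Afterwards, (12) and (14) show that $z$ decreases whenever $z\ge2$.

**Condition (b) cannot fail.** By (12) and (14), $z$ increases whenever $z\le1/2$. Hence $w\le L+3$ on both groups. Directions move by $O(\tau_1)$ before $\tau_1$. Afterwards, (10) and (15) show that the angular velocity points strictly inward on the boundaries of the caps.

**Condition (c) cannot fail.** Before $\tau_1$, (14) gives $J\le\tau_1=o(q)$. Since $\Delta(0)\ge1$, (11) yields $\Delta\ge E-CJ\ge q/2$. After $\tau_1$, write $H_j$ for the value of $H$ at the direction of particle $j$. Then
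$$g_1-g_2=12\zeta z_1(H_1-H_2)+(z_1-z_2)(12\zeta H_2-2B_2)+O(\eta^2)\ge c_2-C\Delta,$$
where $c_2>0$ and $C$ do not depend on $c_0$. At a time when $\Delta=c_0q$,
$$(\Delta-c_0q)'=g_1-g_2-c_0\ge c_2-Cc_0\delta-c_0>0,$$
provided $c_0$ was chosen small. This is impossible at a first contact.

Thus (a)–(c) hold forever. The particles of $I_2$, of mass at least $p$, remain in the cone over $U_2$. Since $H\le1/3$ on $U_2$ and $H=1$ at the unit roots, this cone is at a positive distance from every unit root. Scaling positions back by $s$ proves the theorem. ∎
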